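# Storage capacity of half-space gating with optimized contexts for random points

Claude

*Autonomous unpublished manuscript*

## Abstract

Context-dependent gating distributes a classification task across $2^K$ linear neurons, selected by $K$ context hyperplanes. For random points and fixed contexts, the capacity is at most $2^{K+1}$ patterns per input dimension. We determine how far this value can be improved when the context vectors are optimized together with the decision neurons. For independent Gaussian points with random labels, at zero margin and without biases, we prove that the capacity is
$$2^{K+1}+2\sqrt{2^K K\,\big(\ln K+O(\ln\ln K)\big)},$$
where the thermodynamic limit is taken before $K\to\infty$. The gain is small relative to the leading term, but it is exponentially large per context weight. The upper bound holds for all choices of context vectors, and the lower bound is attained by orthogonal ones. The proofs do not use replicas. They establish the existence of solutions and do not give an efficient learning rule.

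## I. Introduction

The capacity of a readout is the number of randomly labeled objects per input dimension that it can classify. For a linear readout of random points it equals two [1,2]. For neural manifolds it depends on their geometry and correlations [3,4]. Mignacco, Chou and Chung [5] extended this theory to a nonlinear readout related to gated linear networks [6]. In their model, $K$ fixed hyperplanes divide the input space into $M=2^K$ contexts, each with its own decision neuron. For random points they obtained the maximal capacity $2M$, reached by orthogonal contexts.

### A. Motivation

Reference [5] leaves open what happens when the contexts are optimized. The constraints are then nonconvex, and the assignment of a point to a neuron depends on the whole dataset. The usual rule of two patterns per weight would suggest a capacity of $2M+2K$. A counting argument in the style of Mitchison and Durbin [7], recalled in Sec. II C, only gives the upper bound $2M+O(K\sqrt M)$. The two estimates of the gain differ by a factor exponential in $K$.

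Capacities of networks with trained hidden units have mostly been computed by the replica method, notably for committee machines [8,9]. The closest rigorous precedent that we know is the analysis of the negative perceptron by Montanari, Zhong and Zhou [10]. They identify the leading term of a nonconvex capacity, including a logarithmic factor, by a second moment and a Gaussian comparison. Here the effect of interest is an exponentially small fraction of the leading term, and it must be achieved in all $2^K$ contexts at once.

### B. Main contributions

We determine the gain from optimized contexts for random points, with its exact constant at large $K$. Our contribution has two parts.

First, we prove that no choice of context vectors gains more than $(2+o(1))\sqrt{MK\ln K}$. This improves the gain allowed by counting by a factor of order $\sqrt{K/\ln K}$. The proof applies Dudley's chaining [11] to the number of coordinates needed to separate each context. Its increments are controlled by the theory of random convex cones [12–14].

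Second, we prove that this gain is attained. We build an ensemble in which all decision neurons are overloaded yet satisfiable, and show that it cannot be distinguished from random data. The construction draws on weighted second moments [15], quiet planting [16], and the hiding of a direction by matching Gaussian moments [17]. Its specific ingredient is a small set of buffer points. These cancel the low moments and leave the optimal tilt of the remaining points exactly intact.

## II. Theoretical framework

### A. The model

We consider the random-point model of Ref. [5]. The data are $P=\lfloor\alpha N\rfloor$ independent points $x^\mu\sim\mathcal N(0,I_N)$, with independent uniform labels $y^\mu=\pm1$. Unit context vectors $R=(r_1,\dots,r_K)$ assign an input $x$ to the context $c(x)\in\{\pm1\}^K$, where $c_k(x)=\operatorname{sign}(r_k\cdot x)$. The data are *storable* if there exist $R$ and weights $\{w_c\}$ such that
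$$y^\mu\, w_{c(x^\mu)}\cdot x^\mu>0,\qquad \mu=1,\dots,P. \tag{1}$$
For points in general position, this is equivalent to the weak inequalities with nonzero weights used in Ref. [5]. The only change to that model is that $R$ may depend on the points and their labels.

### B. Capacity with optimized contexts

Fix $K$ and let $N\to\infty$. Let $\alpha_-(K)$ be the supremum of the loads at which the data are storable with probability tending to one. Let $\alpha_+(K)$ be the infimum of the loads at which this probability tends to zero.

**Theorem.** *There are absolute constants $C$ and $K_0$ such that, for $K\ge K_0$ and $M=2^K$,*
$$
\begin{aligned}
\alpha_+(K)&\le 2M+2\sqrt{MK\,(\ln K+C\ln\ln K)},\\
\alpha_-(K)&\ge 2M+2\sqrt{MK\,(\ln K-C\ln\ln K)}.
\end{aligned}\tag{2}
$$
*The lower bound also holds when the context vectors are required to be orthonormal, and for every labeling fixed independently of the points.*

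Appendix A develops the geometric tools. Appendices B and C prove the two bounds.

### C. Origin of the formula

Suppose that $R$ does not depend on the labels and that $P>2MN$. Cover's theorem then gives, through Eq. (B1),
$$\mathbb P(\text{all contexts are separable})\le \exp\!\Big[-\frac{(P-2MN)^2}{2P}\Big]. \tag{3}$$
The cost of overloading the neurons is therefore quadratic in the excess. The hyperplanes produce at most $(e\alpha)^{KN}$ assignments of the points, and a union bound yields $\alpha_+\le 2M+O(K\sqrt M)$.

The following heuristic explains the sharper result. Rotating every context vector by an angle $\eta$ changes the context of about a fraction $K\eta$ of the points. Two gatings thus behave independently at angles above $1/K$, and almost identically at smaller angles. There are effectively $K^{KN}$ independent trials, as in a random energy model [18]. Balancing them against Eq. (3) gives $(\alpha-2M)^2/(4M)\simeq K\ln K$.

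## III. Consequences

### A. Gain per context weight

Optimizing the $KN$ context weights stores $(2+o(1))\sqrt{2^K\ln K/K}$ additional patterns per weight. The number of additional labels even exceeds the $O(K^2N)$ bits needed to describe the assignment. There is no contradiction, because a fixed gating at this load already realizes a fraction of all labelings of the order described by Eq. (3). The choice of gating only has to compensate for that fraction.

### B. Contexts chosen without labels

Equation (3) holds for any rule that computes $R$ from the points alone. This includes the principal components used in Ref. [5]. On random points, such rules never exceed $2M$, so the whole gain requires access to the labels. The theorem also shows that the capacity with trained contexts is not determined by the context correlation matrix. That matrix is the identity both in our construction and in the best fixed gating.

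### C. Manifolds

Suppose that each manifold contains its center, and that the centers are independent isotropic Gaussian vectors. Storing the manifolds implies storing their centers. The upper bound in Eq. (2) therefore holds for every manifold shape and every nonnegative margin. We prove that it is attained only for points at zero margin.

## IV. Discussion

For random points, the improvement available from training half-space contexts is $(2+o(1))\sqrt{2^KK\ln K}$. It arises on data with no latent structure. A capacity increase after supervised optimization of contexts is therefore not, by itself, evidence of informative directions.

Several questions remain. Our constants are not optimized, and the theorem makes no numerical prediction for the values $K\le5$ simulated in Ref. [5]. We do not show that $\alpha_-=\alpha_+$ at finite $K$. We also do not know how much of the gain can be found in polynomial time, or how its coefficient changes for extended manifolds.

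## Appendix A: The separation dimension

Throughout, $C$ and $\kappa$ are positive absolute constants that may change between occurrences. The integer $K$ is sufficiently large and is fixed as $N\to\infty$. We write w.h.p. for "with probability tending to one", and $\operatorname{poly}(N)$ for a polynomial bound that may depend on $K$. By monotonicity in $P$, we may assume $2M\le\alpha\le3M$.

A set of vectors is *separable* in a subspace if some $w$ in that subspace has positive inner product with all of them. A set of indices is separable if the corresponding vectors $y^\mu x^\mu$ are. Cover's theorem [1] states that $n\ge1$ points in general position in $\mathbb R^d$, with uniform labels, are separable with probability
$$\mathbb P\{\operatorname{Bin}(n-1,\tfrac12)\le d-1\}. \tag{A1}$$

### 1. Random constraints on a cone

For a closed convex cone $\mathcal C$, define
$$\omega(\mathcal C)=\mathbb E\max\{g\cdot w: w\in\mathcal C,\ |w|\le1\},$$
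where $g$ is standard Gaussian. We use the following standard form of Gordon's min–max inequality combined with Gaussian concentration [12]; see also [13,14]. Let $G$ be a standard Gaussian matrix, and suppose $\omega(\mathcal D)\ge\omega(\mathcal C)+u$ with $u>0$. Then, except with probability $Ce^{-\kappa u^2}$, every nonzero $w\in\mathcal C$ has $\lambda^\top Gw>0$ for some $\lambda\in\mathcal D$.

A family of $m$ Gaussian equations $Gw=0$ is said to have *weight* $m$. A family of $m$ Gaussian inequalities $Gw>0$ has weight $m/2$.

**Lemma 1.** *Fix a closed convex cone $\mathcal C$, and consider a family of weight $\ell$. Each of the following holds except with probability $Ce^{-\kappa u^2}$.*

*(a) If $\omega(\mathcal C)\le\sqrt\ell-u$, the family has no nonzero solution in $\mathcal C$.*

*(b) If $\omega(\mathcal C)\ge\sqrt\ell+u$, it has a solution in the relative interior of $\mathcal C$.*

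*Consequently, for two families of weights $\ell>\ell'$, the probability that the first has a nonzero solution in $\mathcal C$ while the second has none in its relative interior is at most*
$$C\exp[-\kappa(\sqrt\ell-\sqrt{\ell'})^2]. \tag{A2}$$

*Proof.* Take $\mathcal D=\mathbb R^m$ for equations and $\mathcal D=\mathbb R^m_+$ for inequalities. In both cases $\omega(\mathcal D)=\sqrt\ell+O(1)$. Gordon's inequality applied to $-G$ gives (a).

For (b), exchange the two cones. The convex cone $G\mathcal C+\mathcal D^\circ$, where $\circ$ denotes the polar, then has trivial polar and so equals $\mathbb R^m$. Given $w_0$ in the relative interior of $\mathcal C$, we can therefore find $w\in\mathcal C$ such that $w_0+w$ satisfies the family.

For (A2), compare $\omega(\mathcal C)$ with $(\sqrt\ell+\sqrt{\ell'})/2$ and apply (a) or (b). ∎

We will apply this lemma to cones $\{w:z_i\cdot w\ge0\text{ for all }i\}$ with the $z_i$ in general position. Such a cone is either $\{0\}$ or has a nonempty interior, which consists of the separating vectors.

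### 2. Adding points

Append $P$ independent standard Gaussian coordinates to every point. The *separation dimension* $\tau(A)$ of an index set $A$ is the least $d$ such that $A$ is separable in the span $\mathbb R^d$ of the first $d$ coordinates. We set $\tau(\emptyset)=0$. Then $\tau(A)\le|A|$, and one decision neuron can store $A$ exactly when $\tau(A)\le N$.

**Lemma 2.** *For fixed disjoint index sets $A$ and $B$, let $X=\tau(A\cup B)-\tau(A)-|B|/2$. Then, for $t>0$,*
$$\mathbb P(|X|\ge t)\le\operatorname{poly}(N)\exp\Big[-\frac{\kappa t^2}{|B|+t}\Big].$$
*In particular, $\mathbb Ee^{\lambda|X|}\le\operatorname{poly}(N)\,e^{C\lambda^2|B|}$ for $0\le\lambda\le\kappa$.*

*Proof.* If $A$ is empty, use (A1). Otherwise assume $t\ge2$, and fix the values $\tau(A\cup B)=d$ and $\tau(A)=e$. There are at most $P^2$ choices.

Suppose $d-e\le|B|/2-t$, and consider the cone of $A$ in $\mathbb R^d$. It contains a solution of the inequalities of $B$. Its interior contains no solution of the $d-e+1$ equations defining $\mathbb R^{e-1}$.

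Suppose instead $d-e\ge|B|/2+t$, and consider the cone of $A$ in $\mathbb R^{d-1}$. It contains a nonzero solution of the $d-1-e$ equations defining $\mathbb R^e$. Its interior contains no solution of the inequalities of $B$.

By rotation invariance, the probability of either event is unchanged when the coordinate equations are replaced by independent Gaussian equations. In both cases the satisfiable family is heavier by at least $t-1$, so (A2) gives the tail bound. The exponential moment follows by summing over the $O(P)$ values of $X$. ∎

### 3. Removing the context directions

The points in a context are not Gaussian along the context vectors. The next lemma shows that these directions have little effect.

Fix $R$, and a subspace $V\subset\mathbb R^N$ of dimension at most $2K$ that contains its vectors. The subspaces $\mathbb R^d\cap V^\perp$ form a complete flag of $V^\perp\subset\mathbb R^{N+P}$. Let $\tau_V(A)$ be the least dimension of a member of this flag in which $A$ is separable. Conditionally on the $V$-components of all points, Lemma 2 applies to $\tau_V$.

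**Lemma 3.** *Condition on the contexts of all points under $R$, and let $A$ be a fixed subset of one context. For $0\le\lambda\le\kappa/K^3$,*
$$\mathbb E\exp\big(\lambda|\tau_V(A)-\tau(A)|\big)\le\operatorname{poly}(N).$$

*Proof.* We always have $\tau\le\tau_V+2K$. It therefore suffices to show, for integers $d,t\le P$, that
$$\mathbb P\{\tau(A)\le d,\ \tau_V(A)>d+t\}\le\operatorname{poly}(N)\,e^{-\kappa t/K^3}. \tag{A3}$$

Let $E=\mathbb R^d\cap V^\perp$, and let $V'$ be the sum of $V$ and its projection on $\mathbb R^d$. Then $V'\perp E$, $\dim V'\le4K$ and $\mathbb R^d\subset E\oplus V'$. Condition on the $E$-components of the vectors $y^\mu x^\mu$, and put
$$\mathcal D=\Big\{\nu\in\mathbb R_+^A:\ \sum_\mu\nu_\mu y^\mu x^\mu\perp E\Big\}.$$
If $\tau_V(A)>d+t$, Gordan's alternative gives a nonzero $\nu\in\mathcal D$ that satisfies $t$ further independent Gaussian equations. When $\omega(\mathcal D)\le\sqrt t/2$, this has probability at most $Ce^{-\kappa t}$ by Lemma 1(a).

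Assume now that $\omega(\mathcal D)>\sqrt t/2$. The function
$$h(v)=\max\{\nu\cdot v:\nu\in\mathcal D,\ |\nu|\le1\}$$
is convex and 1-Lipschitz. For $a\in V'$, write $Za=(y^\mu a\cdot x^\mu)_{\mu\in A}$. If $\tau(A)\le d$, then $h(Za)=0$ for some $a\ne0$: take minus the $V'$-component of a separating vector.

The $V'$-component of $x^\mu$ is $\chi_\mu o_\mu$. Here $\chi_\mu$ is the length of a standard Gaussian vector in $V'$, and $o_\mu$ is independent and uniform on the unit vectors of the context cone. Give $V'$ the norm $\|a\|=\sup_o|a\cdot o|$, with the supremum over those unit vectors.

For a linear function $l$ and the uniform measure on a convex body in $\mathbb R^k$,
$$\sup|l|\le(k+2)\|l\|_2\le Ck\|l\|_1.$$
The first inequality holds because an isotropic body lies within distance $k+1$ of its centroid [19]. The second is Borell's lemma [20]. Apply this to the intersection of the context cone with the unit ball. For $\|a\|=1$, the variables $\beta_\mu=y^\mu a\cdot o_\mu$ are then independent and symmetric, lie in $[-1,1]$, and satisfy $\mathbb E|\beta_\mu|\ge\kappa/K$.

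Apply Jensen's inequality to the magnitudes $|\beta_\mu|$, and then the contraction principle, using that $\chi_\mu$ dominates the modulus of a standard Gaussian. This gives
$$\mathbb Eh(Za)\ge(\kappa/K)\,\omega(\mathcal D)\ge\kappa\sqrt t/K.$$
Given $\beta$, the variable $h(Za)$ is a 1-Lipschitz function of Gaussian vectors. Its conditional mean is convex and $2\sqrt K$-Lipschitz in $\beta$. Gaussian concentration and Talagrand's inequality for convex functions [21] yield
$$\mathbb P\{h(Za)\le1\}\le Ce^{-\kappa t/K^3}.$$

Finally, take an $N^{-2}$-net of the sphere $\|a\|=1$, of size $\operatorname{poly}(N)$. We have $|Za|\le\|a\|\,|\chi|$, and $|\chi|\le N^2$ except with probability $e^{-N^2}$. A union bound proves (A3). ∎

## Appendix B: Derivation of the upper bound

For a set $I$ of discarded indices, let $A_c=\{\mu\notin I:c(x^\mu)=c\}$, and define
$$Y(R,I)=\sum_c\Big[\frac{|A_c|}2-\tau(A_c)\Big],\qquad Y(R)=Y(R,\emptyset).$$
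Condition on the points. By (A1), the variables $\tau(A_c)-1$ of the nonempty contexts are independent, with laws $\operatorname{Bin}(|A_c|-1,\frac12)$. Hoeffding's inequality gives, for $s\ge0$,
$$\mathbb P\{Y(R)\ge s\}\le e^{-2s^2/P}. \tag{B1}$$
Storage implies $Y(R)\ge P/2-MN$, which proves Eq. (3).

**Lemma 4.** *Fix $R$, $R'$ and $I$, with $|r_k-r_k'|\le\eta$ for all $k$ and $|I|\le K\eta P$. For $0\le\lambda\le\kappa/K^3$,*
$$\mathbb E\,e^{\lambda[Y(R',I)-Y(R)]}\le\operatorname{poly}(N)\,e^{C\lambda^2K\eta P}.$$

*Proof.* Let $V=\operatorname{span}(R,R')$, and let $A_c$ and $A_c'$ be the sets defining $Y(R)$ and $Y(R',I)$. Split the difference into four sums over $c$. Two of them replace $\tau$ by $\tau_V$, on $A_c$ and on $A'_c$ respectively. The other two compare $|\cdot|/2-\tau_V(\cdot)$ on $A_c$, or on $A_c'$, with its value on $A_c\cap A_c'$.

In each of the first two sums, the terms are independent given the relevant context assignment, and Lemma 3 applies. In each of the last two, they are independent given the $V$-components, and Lemma 2 applies.

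A point changes context with probability at most $K\eta$. The total size of the added sets in either of the last two sums is thus dominated by $|I|+\operatorname{Bin}(P,\min(1,K\eta))$. Average over this size, and combine the four sums by Hölder's inequality. ∎

**The nets.** Set
$$\eta_0=\frac1{K\ln^2K},\qquad \eta_1=K^{-4},\qquad \eta_2=M^{-2}.$$
Choose $\eta_i$-nets of the unit sphere with at most $(3/\eta_i)^N$ elements. Round the vectors of an arbitrary $R$ successively to these nets, from finest to coarsest, obtaining $R\to R_2\to R_1\to R_0$.

**The finest scale.** W.h.p., every vector $r'$ in the finest net has $|r'\cdot x^\mu|\le1/M$ for at most $CKN$ indices. This follows from a binomial tail bound, since the mean count is at most $3N$.

The data matrix has squared operator norm at most $4P$ w.h.p. Hence, if $|r-r'|\le\eta_2$, at most $4P/M^2\le N$ points satisfy $|(r-r')\cdot x^\mu|\ge1/M$.

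Thus, simultaneously for all $R$, the assignments under $R$ and $R_2$ agree outside a set $I$ with $|I|\le CK^2N$. There are at most $e^{CK^3N}$ such pairs $(R_2,I)$. If $R$ stores the data, then
$$Y(R_2,I)\ge P/2-MN-CK^2N. \tag{B2}$$

**Chaining.** Consider at most $e^H$ increments of the kind in Lemma 4, with $N\le H\le CK^3N$ and $\eta\in\{\eta_0,\eta_1\}$. The choice $\lambda=\sqrt{H/(K\eta P)}$ is admissible, because it is exponentially small in $K$. By Markov's inequality and a union bound, all these increments are at most $C\sqrt{HK\eta P}$ w.h.p. Together with (B1), this gives, uniformly in $R$,
$$
\begin{aligned}
Y(R_0)&\le\sqrt{\tfrac12PKN\ln(4/\eta_0)},\\
Y(R_1)-Y(R_0)&\le CN\sqrt{MK/\ln K},\\
Y(R_2,I)-Y(R_1)&\le CN\sqrt M.
\end{aligned}
$$
Comparing with (B2), the data are w.h.p. not storable unless
$$\alpha-2M\le\sqrt{2\alpha K\ln(4K\ln^2K)}+C\sqrt{MK/\ln K}.$$
This first implies $\alpha\le2M+CK\sqrt M$. Substituting that estimate on the right proves the upper bound in Eq. (2). ∎

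## Appendix C: Derivation of the lower bound

Fix the labels arbitrarily, and set
$$\theta=\sqrt{\frac{K(\ln K-2\ln\ln K)}M},\qquad \alpha=M\Big(2+2\theta-\frac{4\theta}K\Big),$$
$$\epsilon=2K^2\theta,\qquad \delta=K^{-8}.$$
It suffices to show that the data are storable w.h.p. at this load. Norms of functions below are Gaussian $L^2$ norms.

### 1. Overloading a single neuron

For independent standard Gaussian vectors $z_1,z_2,\ldots\in\mathbb R^d$, let $T$ be the largest $n$ such that $z_1,\dots,z_n$ are separable. By (A1), $T$ has the law of a sum of $d$ independent geometric variables of mean 2 and variance 2.

Tilt the law of the sequence by the density $L_\infty=e^{\theta T}/\mathbb Ee^{\theta T}$. Under the tilted law, the law of large numbers gives, as $d\to\infty$,
$$\frac Td\to\frac1{1-e^\theta/2}\ge2+2\theta,\qquad \frac{\ln L_\infty}d\to\theta^2+O(\theta^3) \tag{C1}$$
in probability.

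Let $L_n=\mathbb E[L_\infty\mid z_1,\dots,z_n]$. Given the first $n$ vectors, the next one has density $L_{n+1}/L_n=1+\psi(z)$ relative to the Gaussian law. The function $\psi$ has mean zero and depends only on the direction of $z$. It is invariant under simultaneous rotations of $z$ and the history.

**Lemma 5.** *For almost every history, $\psi=\epsilon f+\rho$, where $f$ and $\rho$ have mean zero, share these invariances, and satisfy*
$$|f|\le1,\qquad \rho\le e^{-\kappa K^2},\qquad\|\rho\|\le e^{-\kappa K^2}.$$

*Proof.* Condition on the history. If it is not separable, then $\psi=0$. Otherwise, let $T^-$ be the value of $T$ after deleting $z=z_{n+1}$ from the sequence. It has the same conditional law as $T$, is independent of $z$, and satisfies $T\le T^-+1$. Hence $\psi\le e^\theta-1$.

Put $j=K^2$. If $T\le T^--j$, then $m=T^--j$ is at least $n$. The cone of the first $m$ vectors of the shortened sequence survives the next $j$ inequalities, but does not survive the single inequality of $z$. For fixed $m$, and given this cone, that event has probability at most $Ce^{-\kappa j}$ by (A2). Therefore
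$$
\begin{aligned}
\mathbb E[e^{\theta T^-};\,T\le T^--j]&\le Ce^{-\kappa j}\sum_{m\ge n}e^{\theta(m+j)}\,\mathbb P(T^-\ge m)\\
&\le \frac C\theta\, e^{-\kappa j}\,\mathbb Ee^{\theta T^-}.
\end{aligned}
$$
Outside this event, $e^{\theta T}\ge e^{-\theta j}e^{\theta T^-}$. It follows that $\psi(z)\ge-\theta j-\pi(z)$, where $\pi\ge0$ and $\mathbb E\pi\le e^{-\kappa K^2}$.

The function $\rho_0=\min(\psi+\theta j,0)$ thus lies in $[-1,0]$ and has $\mathbb E|\rho_0|\le e^{-\kappa K^2}$. Take $\rho=\rho_0-\mathbb E\rho_0$ and $f=(\psi-\rho)/\epsilon$. ∎

### 2. The planted ensemble

**Context vectors.** Divide the coordinates into $K+1$ *private blocks*, each of dimension
$$n_0=\Big\lfloor\frac{(\delta+\theta/K)N}{K+1}\Big\rfloor,$$
and one *shared block* containing the rest. Write its dimension as $d+K$.

A *codeword* is $\xi=(s_0,\dots,s_K,U)$. Here $s_k$ is a uniform unit vector in private block $k$, and $U=(u_1,\dots,u_K)$ is a uniform orthonormal frame in the shared block, all independent. The context vectors $r_k=(s_k+u_k)/\sqrt2$, for $1\le k\le K$, are orthonormal.

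For a point $x$ with label $y$, put $\zeta_k=s_k\cdot x$ and $b_k=u_k\cdot x$. Let $z\in\mathbb R^d$ be $y$ times the component of $x$ in the shared block orthogonal to $U$. Under the Gaussian law, $\zeta$, $b$ and $z$ are independent. The context is given by $c_k=\operatorname{sign}(\zeta_k+b_k)$.

Let $p_k$ be the conditional probability, given $b_k$, of the less likely value of $c_k$. The $p_k$ are independent and uniform on $[0,\frac12]$. By sign symmetry, they are also independent of $c$. Note that
$$\mathbb E[p_k^2+(1-p_k)^2]=2/3. \tag{C2}$$

**Buffer points.** By continuity, there is a set $\{a\le|\zeta_0|\le a'\}$ of probability $\delta$ on which the conditional mean of $\zeta_0^2$ is one. Points in this set are *buffer points*, and the others are *main points*. The function $\sigma(\zeta_0)=\delta-\mathbf 1_{\rm buf}$ is orthogonal to all polynomials of degree at most two.

**The tilt.** Process the points in order. At step $\mu$, let $\psi_c=\epsilon f_c+\rho_c$ be the function of Lemma 5 whose history consists of the earlier main points of context $c$. Write $f$ for the function $x\mapsto f_{c(x)}(z)$, and define $\psi$ and $\rho$ in the same way.

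Split $\{1,\dots,K\}$ into three groups of size at least $\lfloor K/3\rfloor$. Let $\Pi_i$ average over the $\zeta_k$ of group $i$, and put
$$\Lambda=1-(1-\Pi_1)(1-\Pi_2)(1-\Pi_3).$$
This is a signed sum of seven averaging operators, so $|\Lambda f|\le7$. Define
$$\Psi_\mu=\mathbf 1_{\rm main}\,\psi-\frac{1-\delta}\delta\,\mathbf 1_{\rm buf}\,(\rho+\epsilon\Lambda f),\qquad \phi_\xi=\prod_{\mu=1}^P\big(1+\Psi_\mu(x^\mu)\big). \tag{C3}$$

By Lemma 5, $1+\Psi_\mu>0$. Moreover, $\Psi_\mu$ has mean zero in $z$ for each $(\zeta,b)$. Thus $\phi_\xi$ is the density of a probability law $\mathbb Q_\xi$ on datasets. This law has two properties that we use.

**(P1)** The variables $(\zeta^\mu,b^\mu)$ keep their Gaussian law. The $z$-vectors of the main points can be read, in order, from $M$ independent tilted sequences, one per context. These sequences are independent of all the $(\zeta^\mu,b^\mu)$.

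**(P2)** For fixed shared coordinates, the Hermite expansion of $\Psi_\mu$ in $\zeta$ has no term of degree below three. Indeed,
$$\Psi_\mu=(1-\delta)\,\epsilon\,(1-\Lambda)f+\sigma(\zeta_0)\Big[\psi+\frac{1-\delta}\delta(\rho+\epsilon\Lambda f)\Big].$$
Every Hermite term of $(1-\Lambda)f$ involves all three groups, and the bracket does not depend on $\zeta_0$.

### 3. Typical planted datasets

Write $\mathbf f_\mu(z)=(f_c(z))_c\in[-1,1]^M$ for the vector of values at step $\mu$.

**Lemma 6.** *Let $F$ be a bounded measurable function on $[-1,1]^M$. Let $F^*$ be the supremum of $\mathbb EF$ over random vectors with independent mean-zero entries. Then, in $\mathbb Q_\xi$-probability,*
$$\frac1P\sum_\mu\mathbb E_zF(\mathbf f_\mu(z))\le F^*+o(1).$$

*Proof.* By (P1), rotating the $M$ sequences by independent Haar matrices does not change their law. It replaces $f_c(z)$ by $f_c(O_cz)$, with the $O_c$ independent and Haar distributed. Condition on the unrotated functions. For each $z$, the values $f_c(O_cz)$ are independent with mean zero. So the mean of $\mathbb E_zF$ is at most $F^*$.

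For the variance, take independent $z,z'$ and let $t$ be the cosine of their angle. On spherical harmonics of degree $l$, the conditional expectation operator between the directions of $O_cz$ and $O_cz'$ has eigenvalue $\mathbb E(t+i\sqrt{1-t^2}\,v_1)^l$, where $v$ is uniform on $S^{d-2}$. This follows from the Funk–Hecke and Laplace formulas [22]. For $l\ge1$, its modulus is at most $|t|+(d-1)^{-1/2}$.

The same bound holds for the tensor product over $c$, on mean-zero functions. Averaging over $z,z'$ shows that $\mathbb E_zF$ has variance $O(\|F\|_\infty^2d^{-1/2})$, uniformly in $\mu$. Markov's inequality completes the proof. ∎

We apply the lemma to two kinds of functions.

**Buffer energy.** Let $F_c(\mathbf f)=\mathbb E_{\zeta,b}[(\Lambda f)^2\mid\text{context }c]$. If the entries of $\mathbf f$ are independent with mean zero, an average over the $\zeta_k$ with $k\in G$ has variance at most $\prod_{k\in G}[p_k^2+(1-p_k)^2]$. By (C2), $F_c^*\le49(2/3)^{\lfloor K/3\rfloor}$. Hence, w.h.p. under $\mathbb Q_\xi$, for every $c$,
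$$\sum_\mu\|\Psi_\mu\mathbf 1_{\rm buf}\mathbf 1_c\|^2\le e^{-\kappa K}\,\frac{\epsilon^2P}M,\qquad \sum_\mu\|\Psi_\mu\mathbf 1_c\|^2\le\frac{5\epsilon^2P}M. \tag{C4}$$
Summing over $c$ and using Lemma 5 gives
$$\sum_\mu\|\Psi_\mu\|^2\le K^6N,\qquad\sum_\mu\|\Psi_\mu-\epsilon\mathbf 1_{\rm main}f\|^2\le e^{-\kappa K}N. \tag{C5}$$

**Correlation with another gating.** Let $\pi_c=\mathbb P(c\mid b)$. For a product of binary channels $W(c'|c)=\prod_kW_k(c_k'|c_k)$, define
$$D(\mathbf f,b,W)=\sum_{c'}\Big|\sum_c\pi_cW(c'|c)f_c\Big|,\qquad g(b,W)=\sum_{c'}\max_c\pi_cW(c'|c).$$
Here $g$ is the best probability of guessing $c$ from $c'$. Put
$$F_0(\mathbf f)=\mathbb E_b\sup_W\,(D-\sqrt g)_+.$$

For independent mean-zero entries, Cauchy–Schwarz gives
$$\mathbb ED\le\sum_{c'}\Big(\sum_c\pi_c^2W(c'|c)^2\Big)^{1/2}\le\sqrt g.$$
Changing $f_c$ changes $D$ by at most $2\pi_c$. By the bounded differences inequality [21], $D-\mathbb ED$ is sub-Gaussian with variance parameter $\sum_c\pi_c^2$.

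Round the $2K$ parameters of $W$ to multiples of $2^{-K}$. This leaves at most $e^{CK^2}$ channels and changes $D$ by at most $2K2^{-K}$. The maximal inequality for sub-Gaussian variables and (C2) give $F_0^*\le CK(2/3)^{K/2}$. So, w.h.p. under $\mathbb Q_\xi$,
$$\sum_\mu\mathbb E_zF_0(\mathbf f_\mu(z))\le e^{-\kappa K}P. \tag{C6}$$

**Lemma 7.** *W.h.p. under $\mathbb Q_\xi$, every context is separable and*
$$\ln\phi_\xi\le dK(\ln K-2\ln\ln K)+N. \tag{C7}$$

*Proof.* For a set $\mathcal E$ of values of $(\zeta,b)$, let $\phi_{\mathcal E}=\prod_\mu(1+\Psi_\mu\mathbf 1_{\mathcal E})$. Under $\mathbb Q_\xi$, its $\mu$th factor has conditional mean $1+\|\Psi_\mu\mathbf 1_{\mathcal E}\|^2$. By Markov's inequality, w.h.p.,
$$\phi_{\mathcal E}\le N\exp\sum_\mu\|\Psi_\mu\mathbf 1_{\mathcal E}\|^2. \tag{C8}$$

*The density.* By (C4) and (C8), the buffer points contribute at most $e^{-\kappa K}N+\ln N$ to $\ln\phi_\xi$. A context with $n$ main points contributes $\ln L_n$. The ratio $L_n/L_\infty$ has mean one under the tilted law, so $L_n\le NL_\infty$ w.h.p. Now (C1) gives (C7), since $M\theta^3$ is exponentially small in $K$.

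*Separability.* Fix a context $c$, with main points $A$ and buffer points $B$. By (P1), w.h.p.,
$$|A|=(1-\delta)\frac{\alpha N}M+o(N)<(2+2\theta)d-\frac{\theta N}K,\qquad |B|\le\delta(2+2\theta)N.$$
By (C1), $A$ is therefore separable in the $z$-coordinates.

Define $\tau$ using first the $z$-coordinates, then the $(K+1)(n_0-1)$ private coordinates orthogonal to the $s_k$, and then auxiliary coordinates. We have just shown $\tau(A)\le d$. If the context is not separable, it follows that
$$\tau(A\cup B)-\tau(A)-\frac{|B|}2\ge\frac{\theta N}{2K}. \tag{C9}$$

Let $\mathbb Q^{(c)}$ be the law obtained by setting $\Psi_\mu=0$ on context $c$. Under this law, given all the $(\zeta^\mu,b^\mu)$, the coordinates entering (C9) are independent standard Gaussians. By Lemma 2, the event that (C9) holds with $|B|\le3\delta N$ has $\mathbb Q^{(c)}$-probability at most
$$\operatorname{poly}(N)\,e^{-\kappa K^6\theta^2N}.$$
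By (C4) and (C8), $d\mathbb Q_\xi/d\mathbb Q^{(c)}\le Ne^{CK^4\theta^2N}$ w.h.p. under $\mathbb Q_\xi$. The product of these two bounds tends to zero. A union bound over the $M$ contexts finishes the proof. ∎

### 4. The second moment

Let $\mathcal G_\xi$ be the event that all contexts are separable and (C5)–(C7) hold. Define
$$\mathcal Z=\mathbb E_\xi[\phi_\xi\mathbf 1_{\mathcal G_\xi}].$$
The data are storable whenever $\mathcal Z>0$. By rotation invariance, $\mathbb Q_\xi(\mathcal G_\xi)$ does not depend on $\xi$. Hence $\mathbb E\mathcal Z\to1$ under the original Gaussian law. It remains to show $\mathbb E\mathcal Z^2\le1+o(1)$.

For independent codewords $\xi,\xi'$, put
$$J=\mathbb E[\phi_\xi\phi_{\xi'}\mathbf 1_{\mathcal G_\xi\cap\mathcal G_{\xi'}}],\qquad q=\max_{0\le k\le K}|s_k\cdot s_k'|,$$
$$H=U^\top U',\qquad\Delta=\det(I-H^\top H)^{1/2}.$$
Then $\mathbb E\mathcal Z^2=\mathbb E_{\xi,\xi'}J$.

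Let $\gamma_\mu=\mathbb E_x[\Psi_\mu\Psi'_\mu]$, which is a function of the first $\mu-1$ points. Since $1+\gamma\le e^\gamma$, the variable $\phi_\xi\phi_{\xi'}\exp(-\sum_\mu\gamma_\mu)$ has mean at most one. Any deterministic bound on $\sum_\mu\gamma_\mu$ over $\mathcal G_\xi\cap\mathcal G_{\xi'}$ is therefore a bound on $\ln J$.

**First bound.** The pairs $(\zeta_k,\zeta_k')$ are independent, with correlations at most $q$ in modulus. By (P2), $|\gamma_\mu|\le q^3\|\Psi_\mu\|\|\Psi_\mu'\|$. Thus (C5) gives
$$J\le\exp(K^6Nq^3). \tag{C10}$$

**Second bound.** We claim that
$$J\le\exp(K^{-43}N)\qquad\text{if}\quad\Delta\ge\Delta_0:=\Big(\frac{\ln^{3/2}K}K\Big)^K. \tag{C11}$$

Given the shared coordinates of $x$, the pairs $(c_k,c'_k)$ are independent of each other and of both buffer indicators. So $c'$ is obtained from $c$ through a product channel $W$. Since $|f'|\le1$,
$$\big|\mathbb E_x[\mathbf 1_{\rm main}\mathbf 1'_{\rm main}ff']\big|\le\mathbb E\,D(\mathbf f_\mu(z),b,W)\le\mathbb E_zF_0(\mathbf f_\mu(z))+\mathbb E\sqrt g.$$
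The supremum in the definition of $F_0$ allows $W$ to depend on $z$. By (C5), (C6) and Cauchy–Schwarz,
$$\sum_\mu\gamma_\mu\le K^6N\,\mathbb E\sqrt g+e^{-\kappa K}N. \tag{C12}$$

The guessing probability $g$ factorizes over $k$. A guess based on $c_k'$ equals $+1$ with probability $0$, $1$, $p_k'$ or $1-p_k'$. It therefore differs from $c_k$ with probability at least $e_k=\min(p_k,|p_k-p_k'|)$. Hence $g\le\exp(-\sum_ke_k)$, and with $\ell=100\ln K$,
$$\mathbb E\sqrt g\le K^{-50}+\mathbb P\Big\{\sum_ke_k\le\ell\Big\}.$$

If $b$ and $b'$ were independent, the $e_k$ would be independent with densities at most 6. The last probability would then be at most $(6\ell)^K/K!$. The actual density of $(b,b')$, relative to the independent law, is at most $\Delta^{-1}e^{|b'|^2/2}$. Splitting according to whether $|b'|^2>2K$ gives
$$\mathbb P\Big\{\sum_ke_k\le\ell\Big\}\le e^{-\kappa K}+\Delta^{-1}\Big(\frac{6e^2\ell}K\Big)^K.$$
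For $\Delta\ge\Delta_0$, the right side is exponentially small in $K$. Substitution in (C12) proves (C11).

**Averaging over codewords.** We have $n_0\ge NK^{-9}/2$ and
$$\mathbb P(q\ge u)\le2(K+1)e^{-n_0u^2/2}. \tag{C13}$$
The following three cases cover all pairs.

1. *The case $q\le K^{-16}$.* The exponent in (C10) is at most $n_0q^2/8$, and it tends to zero in probability. By (C13), the bound (C10) restricted to this case has a second moment bounded uniformly in $N$. The contribution to $\mathbb E\mathcal Z^2$ is thus at most $1+o(1)$.

2. *The case $q>K^{-16}$ and $\Delta\ge\Delta_0$.* By (C11) and (C13), the contribution is at most
$$2(K+1)\exp\big(K^{-43}N-\tfrac14K^{-41}N\big)\to0.$$

3. *The case $\Delta<\Delta_0$.* The matrix $H$ is a $K\times K$ corner of a Haar orthogonal matrix of size $d+K$. Its density on the set of contractions is proportional to $\Delta^{d-K-1}$, with a normalizing factor polynomial in $N$ [23]. This case therefore has probability at most $\operatorname{poly}(N)\Delta_0^{\,d}$. Bound $\phi_\xi$ by (C7) and use $\mathbb E\phi_{\xi'}=1$. The contribution is at most
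$$\operatorname{poly}(N)\exp\big(N-\tfrac12dK\ln\ln K\big)\to0.$$

Thus $\mathbb P(\mathcal Z>0)\ge(\mathbb E\mathcal Z)^2/\mathbb E\mathcal Z^2\to1$. This proves the lower bound in Eq. (2), with orthonormal context vectors and arbitrary fixed labels. ∎
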